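# Theoretical Limits of Quantile Enhancements for Tail Task Risk Minimization in Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail task risk minimization screens each batch of $B$ tasks against an estimated quantile. Lv, Wang, Liang and Xie enhance this step by replacing the sample quantile with a kernel estimate. We determine how much any replacement can gain.

Under their assumptions, the largest guaranteed reduction in mean squared error has order $B^{-3/2}(\log B)^{-1/2}$, which is worth $\sqrt{B/\log B}$ tasks. This gain requires no smoothness of the risk density. Hölder smoothness $s<1$ does not increase its order, and we find its exact constant for $3/4\le s<1$. For Lipschitz densities, the saving jumps from $B^{1/2}$ to $B^{2/3}$ tasks at an explicit critical constant. Under the original assumptions, the Gaussian kernel estimate misses the optimal order for every deterministic vanishing bandwidth.

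## 1 Introduction

A meta learner that adapts well on average can still fail on its hardest tasks. The two-stage strategy of Wang et al. [2] addresses this by estimating the value-at-risk ($\mathrm{VaR}_\alpha$) from a batch and training on the tasks above it. Its estimate is the sample quantile, also called crude Monte Carlo (MC).

Lv et al. [1] substitute the quantile of a kernel density estimator (KDE). Their Theorem 4.4 bounds its signed error by $O(h/\sqrt{B\log B})$ at bandwidth $h$. Their Remark 1 presents this as an improvement on the $B^{-1/2}$ error of crude MC.

**Existing limitations.** The proof of that bound needs a kernel with a positive lower bound on the whole line, which no probability kernel has. Moreover, the sample quantile is first-order efficient [6], so a guaranteed improvement must be of second order. Classical second-order results [8–11] show gains for particular estimators when the density is differentiable. They do not determine (i) whether a gain can be guaranteed for the merely bounded densities allowed in [1], or (ii) how large the gain of an arbitrary estimator can be.

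**Primary contributions.** We answer both questions with matching bounds.

1. Under the assumptions of [1], the best guaranteed gain is worth $\Theta(\sqrt{B/\log B})$ tasks. The limiting example is a Laplace law with a small ripple near its peak.
2. The order stays the same for every Hölder exponent $s<1$. For $s\ge3/4$ we obtain the exact constant, with an explicit estimator.
3. We determine the order for $s\ge1$, apart from one critical Lipschitz constant at which the exponent jumps.

We also show that the estimator of [1] does not reach the limit in item 1.

## 2 Literature Review

### 2.1 Robust Meta Learning

Collins et al. [3] minimize the worst task risk, while [1, 2] minimize its conditional value-at-risk (CVaR). Levy et al. [4] and Mulumudi et al. [5] give upper and lower bounds for learning with CVaR. Those results concern the leading order of the excess risk, which does not distinguish between efficient quantile estimators.

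### 2.2 Quantile Estimation & Deficiency

Hodges and Lehmann [7] compare two efficient estimators by the number of observations that one saves over the other. Reiss [8] and Falk [9] show that, for smooth densities, averages of order statistics save an unbounded number over the sample quantile. Azzalini [10] and Sheather and Marron [11] give kernel expansions, and [12] treats quantile regression. The gains of order $B^{2s/(2s+1)}$ below are of this classical kind. We reprove them to obtain uniformity and to locate the critical constant.

Two earlier results are closest to our converse bounds. Golubev and Levit [13] establish second-order minimax bounds for smooth distribution functions, and our van Trees argument for $s\ge1$ is in their spirit. For the Laplace location model, the loss of order $\sqrt B$ by the median goes back to Fisher [14]; see also [15]. Our example modifies that model to make the loss smaller.

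We borrow flat-top kernels from [17]. The frequency cutoff $\sqrt{\log B}$ is familiar from Gaussian deconvolution [18]. To our knowledge, the rate $\sqrt{B/\log B}$, its constant, and the critical Lipschitz constant are new.

## 3 Preliminaries

**General notations.** Fix the meta learner's parameter and a level $\alpha\in(0,1)$. The task risks $X_1,\dots,X_B$ are i.i.d. with distribution function $F$, density $f$ and quantile function $Q$. Put
$$\xi_F=Q(\alpha)=\mathrm{VaR}_\alpha,\qquad k=\lceil\alpha B\rceil,\qquad \sigma^2=\alpha(1-\alpha).$$
The crude MC estimate is the order statistic $X_{(k)}$. We write $\phi,\Phi$ for the standard normal density and distribution function, and $\hat v(a)=\int v(z)e^{-iaz}dz$. Limits are taken as $B\to\infty$. Constants may depend on fixed parameters, but never on $B$ or $F$.

**Assumption 1.** *The risks lie in $[0,1]$, and $F$ is $\Lambda$-Lipschitz, where $\Lambda>1$.*

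We denote this class by $\mathcal A$. Up to rescaling, these are the conditions that Assumption 1 of [1] places on the risk distribution at a fixed parameter.

**Assumption 2.** *In addition, $f\ge1/\Lambda$ on $[0,1]$ and $[1/f]_s\le L$, where $L>0$.*

Here $[v]_s$ is the Hölder seminorm of $v^{(\lceil s\rceil-1)}$ with exponent $s-\lceil s\rceil+1$. We denote this class by $\mathcal H_s(L)$, and drop the seminorm condition when $s=0$. The functions $f$ and $1/f$ have the same smoothness. We use $1/f$ because its Lipschitz constant does not depend on the units of risk.

### 3.1 Comparison Principles

An estimator $T$ is any measurable function of the batch. Its risk and its gain over crude MC are
$$R_F(T)=\mathbb E_F(T-\xi_F)^2,\qquad G_F(T)=R_F(X_{(k)})-R_F(T).$$
On $\mathcal H_s(L)$ we have $R_F(X_{(k)})\asymp1/B$. Reducing a risk $c/B$ by a fraction $S/B$ has the same effect as drawing about $S$ more tasks.

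**Definition 1 (Guaranteed Task Saving).**
$$S_B(s,L)=\sup_T\ \inf_{F\in\mathcal H_s(L)}\ B\,\frac{G_F(T)}{R_F(X_{(k)})}.$$

### 3.2 Examples of Enhanced Estimators

**Example 1 (Gaussian KDE [1]).** The estimator $T_h^{\rm KDE}$ solves $B^{-1}\sum_i\Phi((T-X_i)/h)=\alpha$.

For the next example, fix $\varepsilon\in(0,1)$ and $\kappa>0$, and put $\Omega=\sqrt{\kappa\log B}$. Fix a smooth even function $\chi$ with $1_{[-1+\varepsilon,1-\varepsilon]}\le\chi\le1_{[-1,1]}$.

**Example 2 (Flat-top rank smoothing).** Let $\hat K=\chi$, and set
$$h=\frac{(1-\varepsilon)\sigma}{\Omega\sqrt B},\qquad m=(B+1)h,\qquad w_j=\frac{K(j/m)}m.$$
With $J=\lfloor\min(k,B-k)/2\rfloor$, define
$$T^{\rm FT}=X_{(k)}+\sum_{|j|\le J}w_j\big(X_{(k+j)}-X_{(k)}\big).$$

## 4 Theoretical Investigations

This section states the results and explains their mechanisms. All proofs are in Appendix B.

### 4.1 Quantile Estimation as a Game

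One player chooses the estimator, and the other chooses the risk distribution. For a prior $\Pi$ on distributions over $[0,1]$, define
$$\gamma(\Pi)=\mathbb E\big(X_{(k)}-\mathbb E[\xi_F\mid X_1,\dots,X_B]\big)^2.$$

**Proposition 1 (Value of the Game).** *Every estimator satisfies*
$$\mathbb E_\Pi G_F(T)\le\min\Big\{\gamma(\Pi),\ 2\|T-X_{(k)}\|_2\sqrt{\gamma(\Pi)}\Big\}.\tag{1}$$
*Moreover, $\max_T\inf_{F\in\mathcal A}G_F(T)=\inf_\Pi\gamma(\Pi)$, where $\Pi$ ranges over finitely supported priors on $\mathcal A$.*

This standard duality leaves one question: ***How closely can a posterior mean imitate the sample quantile?***

### 4.2 Least Favorable Distributions & Properties

Let $\rho(y)=y(\alpha-1\{y<0\})$. The sample quantile is a maximum likelihood estimate of location for the asymmetric Laplace density $\sigma^2e^{-\rho}$. The posterior mean differs from it by a Gaussian blur at scale
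$$\delta=1/(\sigma\sqrt B).$$
We add a ripple that undoes this blur up to frequency $\Omega$.

**Example 3 (Rippled Laplace family).** Define
$$\hat g_0(a)=\chi(a/\Omega)\,\frac{e^{a^2/2}-1}{a^2},\qquad g(z)=g_0(z)\chi(\delta z),\qquad p(y)\propto e^{-\rho(y)+\delta g(y/\delta)}.$$
The *plain* version takes $g=0$.

Fix a small $\eta>0$. Let $H$ be the distribution function with density proportional to $e^{-\bar\rho}$, where $\bar\rho(y)=\frac12[\rho(y-\eta)+\rho(y+\eta)]$. Let $F_\mu$ be the law of $H(Y)$ when $Y$ has density $p(\cdot-\mu)$. The prior $\Pi$ gives $\mu$ a density proportional to $\exp(-|\mu|/\delta^{1/4})$.

The critical Lipschitz constant is
$$L_*=\frac1{2\alpha(1-\alpha)}.$$

**Proposition 2.** *For sufficiently small $\eta$, large $B$ and all $|\mu|\le\eta$, the density of $F_\mu$ is $1+O(\eta)+o(1)$ uniformly, and the following hold.*

*(a) In the rippled family with $0\le s<1$ and $\kappa<\min\{1-s,1/4\}$, we have $F_\mu\in\mathcal H_s(L)$ and*
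$$\gamma(\Pi)\le(1+O(\eta)+o(1))\,\frac{\sigma B^{-3/2}}{\pi(1-\varepsilon)\Omega}.$$

*(b) In the plain family with $L>L_*$, we have $F_\mu\in\mathcal H_1(L)$ and $\gamma(\Pi)\le CB^{-3/2}$.*

### 4.3 Optimal Gain & Sharp Constant

***How far can crude MC be improved under the assumptions of [1]?***

**Theorem 4.1 (Optimal Gain without Smoothness).**
$$\max_T\inf_{F\in\mathcal A}G_F(T)\asymp\frac1{B^{3/2}\sqrt{\log B}}.$$
*Furthermore, $S_B(s,L)\asymp\sqrt{B/\log B}$ for all $0\le s<1$ and $L>0$.*

Thus, for large $B$, one estimator beats the sample quantile at every $F\in\mathcal A$. This includes densities that jump or vanish at the quantile.

The reason is that the rank of $\xi_F$ in the sample is uncertain by about $\sqrt B$. A posterior mean therefore cannot follow fluctuations of the order statistics over much fewer than $\sqrt{B/\log B}$ ranks. The sample quantile does follow them. The proof turns this observation into a lower bound on $\gamma(\Pi)$ for every prior, so the resulting estimator is not explicit. With some smoothness, Example 2 suffices.

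**Theorem 4.2 (Sharp Constant).** *For $3/4\le s<1$ and every $L>0$,*
$$S_B(s,L)=\frac{1+o(1)}{\pi}\sqrt{\frac{B}{\alpha(1-\alpha)(1-s)\log B}}.$$
*For all $1/2<s<1$ and $\kappa>1-s$, the estimator $T^{\rm FT}$ saves at least $(1-\varepsilon-o(1))\sqrt B/(\pi\sigma\Omega)$ tasks uniformly on $\mathcal H_s(L)$.*

The constant depends on neither $L$ nor $\Lambda$.

### 4.4 Smoothness & Phase Transition

***When does smoothness begin to improve the order of the saving?***

**Theorem 4.3 (Critical Lipschitz Constant).**
$$S_B(s,L)\asymp\begin{cases}B^{1/2},&s=1,\ L>L_*,\\ B^{2/3},&s=1,\ L<L_*,\\ B^{2s/(2s+1)},&s>1.\end{cases}$$

Averaging neighboring order statistics removes sampling noise. If the density peaks at the quantile, however, those neighbors are more variable than $X_{(k)}$. The two effects balance at the Laplace peak, and a Lipschitz class admits that peak once $L>L_*$.

## 5 Findings on the KDE Enhancement

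**Theorem 5.1 (Suboptimality of the Gaussian KDE).** *For every deterministic bandwidth sequence $h=h_B\to0$ and all large $B$,*
$$\inf_{F\in\mathcal A}G_F(T_h^{\rm KDE})\le CB^{-31/20}\log B.$$
*The left side is negative whenever $B$ is large and $h>B^{-3/5}$.*

**Result & analysis.** The first bound is polynomially smaller than the optimum in Theorem 4.1. The second covers the order $B^{-1/5}$ of the default bandwidth in the code of [1]. KDE can still help on particular smooth risk distributions, so these results do not contradict the experiments in [1].

**Remark 1.** Our converse bounds already apply to losses that do not depend on the model parameter. They therefore also limit guarantees required to hold at every parameter. The positive results hold at each fixed parameter.

## 6 Conclusion

Under the assumptions of [1], changing the quantile estimator can guarantee a saving of order $\sqrt{B/\log B}$ tasks, and no more. Larger orders first appear at Lipschitz smoothness.

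The results are asymptotic and concern the quantile stage, not the final trained model. We leave open the case $L=L_*$, the exact constant for $s<3/4$, and an explicit optimal-order estimator for $s\le1/2$.

## A Quick Guide to the Results

| Smoothness | Tasks saved | Estimator | Limiting example |
|---|---|---|---|
| $0\le s\le1/2$ | $\sqrt{B/\log B}$ | By duality (B.4) | Rippled Laplace (B.3) |
| $1/2<s<1$ | $\sqrt{B/\log B}$ | Flat-top (B.5) | Rippled Laplace (B.3) |
| $s=1,\ L>L_*$ | $B^{1/2}$ | Three order statistics (B.6) | Plain Laplace (B.3) |
| $s=1,\ L<L_*$ | $B^{2/3}$ | Three order statistics (B.6) | Smoothed step (B.6) |
| $s>1$ | $B^{2s/(2s+1)}$ | Finite difference (B.6) | Smoothed step (B.6) |

## B Expressions, Theorems & Proofs

### B.1 Uniform Order Statistics

A quantity is *negligible* if it is smaller than every power of $1/B$. The symbol $\tilde O$ hides powers of $\log B$.

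Write $X_{(i)}=Q(U_{(i)})$ with uniform order statistics $U_{(i)}$. Put
$$U=U_{(k)},\qquad u_0=\frac k{B+1},\qquad d_j=\frac j{B+1},\qquad V_j=U_{(k+j)}-U-d_j.$$
We use the following standard properties of beta and Dirichlet laws [20].

- **(F1)** For fixed $p$, $\|U_{(i)}-i/(B+1)\|_p\le C_pB^{-1/2}$ and $\|V_j\|_p\le C_p\sqrt{|j|}/B$. For fixed $c>0$, $\mathbb P(|U-\alpha|>cB^{-1/2}\log B)$ is negligible.
- **(F2)** Order statistics with means $u,v$ have covariance $(\min(u,v)-uv)/(B+2)$.
- **(F3)** For $j>0$, $\mathbb E[V_j\mid U]=-d_j(U-u_0)/(1-u_0)$ and $\mathbb E[V_{-j}\mid U]=-d_j(U-u_0)/u_0$.
- **(F4)** The law of $\sqrt B(U-\alpha)$ is within $O(B^{-1/2})$ of $N(0,\sigma^2)$ in total variation. Its density converges locally uniformly and is at most $Ce^{-cy^2}$.

On $\mathcal H_s(L)$, the function $q=Q'=(1/f)\circ Q$ lies in $[1/\Lambda,\Lambda]$ and has bounded Hölder norm of order $s$. Write $q_0=q(\alpha)$. For $s>0$ we have, uniformly,
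$$R_F(X_{(k)})=(1+o(1))\,q_0^2\sigma^2/B.\tag{2}$$

### B.2 Proof of Proposition 1

Let $\bar\xi$ be the posterior mean and $D=T-X_{(k)}$. Then
$$\mathbb E_\Pi G_F(T)=-2\mathbb E[D(X_{(k)}-\bar\xi)]-\mathbb ED^2.$$
This gives (1), and $T=\bar\xi$ attains $\gamma(\Pi)$.

Clipping $T$ to $[0,1]$ cannot decrease its gain. The $[0,1]$-valued estimators form a convex, weakly compact subset of $L^2([0,1]^B)$. For $F\in\mathcal A$, the map $G_F$ is concave and norm-continuous, hence weakly upper semicontinuous.

The minimax theorem [19] permits exchanging max and inf when the payoff is concave and upper semicontinuous on a compact convex set, and affine on a second convex set. Apply it to $\mathbb E_\Pi G_F(T)$. ∎

### B.3 Proof of Proposition 2

Integration by parts in the Fourier integral gives
$$|g(z)|+|g'(z)|\le A(1+|z|)^{-4},\qquad A=\tilde O(e^{\Omega^2/2})=\tilde O(\delta^{-\kappa}).$$
In the plain family take $A=1$ and $\kappa=0$. The density $p$ is within $O(\delta^2A)$ of $\sigma^2e^{-\rho}$ in $L^1$, so its $\alpha$-quantile is $O(\delta^2A)$.

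**Step 1: Membership in the class.** At $x=H(y)$, the density of $F_\mu$ is $f_\mu(x)=p(y-\mu)/H'(y)$. Thus
$$\log f_\mu(x)=\text{const}+[\bar\rho(y)-\rho(y-\mu)]+\delta g((y-\mu)/\delta).$$
Let $|\mu|\le\eta$. The bracket is $O(\eta)$. Its derivative in $y$ is $\pm1/2$ on $(-\eta,\eta)$ and zero outside. Since $H'=(1+O(\eta))\sigma^2e^{-\rho}$, its Lipschitz constant in $x$ is $(1+O(\eta))L_*$. For $0<s<1$, its Hölder seminorm is therefore $O(\eta^{1-s})$.

The last term is supported on $|y|\le2$, is bounded by $\delta A$, and is $O(A)$-Lipschitz in $x$. Its Hölder seminorm is $O(A\delta^{1-s})=o(1)$. Exponentiating proves the density and membership claims.

**Step 2: The posterior score.** Put
$$t=\frac{\mu-Y_{(k)}}\delta,\qquad z_i=\frac{Y_i-Y_{(k)}}\delta,\qquad t_0=\log B.$$
By (F1), the event $|t|>t_0$ has negligible probability. Let $\bar t$ be the mean of the posterior of $t$ restricted to $[-t_0,t_0]$. Since $H'$ is Lipschitz,
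$$\xi_F-X_{(k)}=H'(Y_{(k)})\delta t+O(\delta^2(A+t^2)).$$
Consequently,
$$\sqrt{\gamma(\Pi)}\le(1+O(\eta))\,\sigma^2\delta\,\|\bar t\|_2+\tilde O(\delta^2A).\tag{3}$$

Let $\ell(t)$ be the log posterior density. The prior contributes at most $\delta^{3/4}$ to $|\ell'|$, so almost everywhere
$$\ell'(t)=\delta\sum_i\big[\alpha-1\{z_i<t\}-g'(z_i-t)\big]+O(\delta^{3/4}).$$
Let $I_t=1_{(0,t)}$ for $t\ge0$ and $I_t=-1_{(t,0)}$ for $t<0$. Define
$$\psi_t=I_t+g'(\cdot-t),\qquad \mathcal N(\psi)=\delta\sum_{z_i\ne0}\psi(z_i)-\int\psi.$$
Since $\int\psi_t=t$, $k=\alpha B+O(1)$ and $\delta A=O(\delta^{3/4})$,
$$r(t):=\ell'(t)+t=-\mathcal N(\psi_t)+O(\delta^{3/4}).\tag{4}$$

**Step 3: Moments.** Condition on $\mu$ and $Y_{(k)}$, with $|Y_{(k)}-\mu|\le\delta t_0$. The other observations consist of $k-1$ independent draws conditioned to lie on the left and $B-k$ conditioned to lie on the right. Because $B\sigma^2\delta^2=1$, the sum $\lambda(z)$ of their densities in the $z$ coordinate satisfies
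$$\delta\lambda(z)=1+O\big(\delta(A+t_0+|z|)\big),\qquad \delta\lambda(z)\le1+o(1).$$
Under this conditioning, independence gives
$$|\mathbb E\mathcal N(\psi)|\le C\delta\int|\psi(z)|(A+t_0+|z|)\,dz,\qquad \operatorname{Var}\mathcal N(\psi)\le(1+o(1))\delta\|\psi\|_2^2.\tag{5}$$
The fourth central moment is at most $C(\delta^2\|\psi\|_2^4+\delta^3\|\psi\|_4^4)$. Hence $\Delta=\int_{-t_0}^{t_0}|r|$ satisfies $\|\Delta\|_4=\tilde O(A\sqrt\delta)$.

**Step 4: Cancellation.** The restricted posterior is proportional to $\phi(t)\exp(\int_0^tr)$. For $\Delta\le1$, expand the exponential and integrate by parts using $t\phi=-\phi'$. This gives
$$\bar t=\int_{-t_0}^{t_0}\phi(t)r(t)\,dt+O\big(t_0\Delta^2+\phi(t_0)\Delta\big).$$
For $\Delta>1$, the same estimate follows from $|\bar t|\le t_0$.

Put $\Psi=\int_{-t_0}^{t_0}\phi(t)\psi_t\,dt$. Apply (4) and (5), then remove the conditioning:
$$\|\bar t\|_2\le(1+o(1))\sqrt\delta\,\|\Psi\|_2+\tilde O(\delta A^2+\delta^{3/4}).\tag{6}$$
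The remainder is polynomially smaller than $\sqrt\delta$ because $\kappa<1/4$.

In the rippled family, $\Psi$ is within $O(A\delta^3)$ in $L^2$ of $\operatorname{sign}(z)\Phi(-|z|)+(\phi*g_0')(z)$. The Fourier transform of this function is
$$\big(1-\chi(a/\Omega)\big)\frac{1-e^{-a^2/2}}{ia}.$$
Plancherel's identity gives $\|\Psi\|_2^2\le(1+o(1))/(\pi(1-\varepsilon)\Omega)$. In the plain family, $\|\Psi\|_2\le C$. Insert these bounds into (6) and (3), using $\sigma^4\delta^3=\sigma B^{-3/2}$. ∎

### B.4 Proof of Theorem 4.1

**Converse.** Clip $T$ to $[0,1]$, so that $|G_F(T)|\le1$. In Example 3, the prior mass of $|\mu|>\eta$ is negligible. By (1), some $|\mu|\le\eta$ has $G_{F_\mu}(T)\le\gamma(\Pi)$, up to a negligible term.

Proposition 2(a) now gives the required upper bound on the gain. Also, $R_{F_\mu}(X_{(k)})=(1+O(\eta)+o(1))\sigma^2/B$. Let $\eta,\varepsilon\downarrow0$ and $\kappa\uparrow\min\{1-s,1/4\}$ after $B\to\infty$. We obtain
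$$S_B(s,L)\le\frac{1+o(1)}{\pi\sigma}\sqrt{\frac B{\min\{1-s,1/4\}\log B}}\qquad(0\le s<1).\tag{7}$$

**Achievability.** Fix a finitely supported prior $\Pi$ on $\mathcal A$, and write $\gamma=\gamma(\Pi)$. Set
$$w=\lfloor B^{3/5}\rfloor,\qquad m=\lfloor c_0\sqrt{B/\log B}\rfloor,\qquad N=B-2w-1,$$
where $c_0>0$ is chosen in Step 2. We prove $\gamma\ge cm/B^2$ uniformly in $\Pi$. Proposition 1 then supplies an estimator with this gain throughout $\mathcal A$, which also gives the lower bound on $S_B$.

**Step 1: Sliding blocks.** For $|j|\le w$, consider the block $(X_{(k-j+i)})_{|i|\le w}$. Its entry at $i=j$ is $X_{(k)}$, and $a_j=k-j-w-1$ observations lie to its left. Its density at an increasing vector $x=(x_{-w},\dots,x_w)$ is $D_F(x)\,b_p(a_j)$. Here $b_p$ is the $\mathrm{Binomial}(N,p)$ mass function, and
$$D_F(x)=\frac{B!}{N!}\big[F(x_{-w})+1-F(x_w)\big]^N\prod_if(x_i),\qquad p=\frac{F(x_{-w})}{F(x_{-w})+1-F(x_w)}.$$
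Define
$$P_j=\mathbb E_\Pi[D_Fb_p(a_j)],\qquad M_j=\mathbb E_\Pi[\xi_FD_Fb_p(a_j)],\qquad E_j=x_jP_j-M_j,\qquad \bar P=\mathbb E_\Pi D_F.$$
Each $P_j$ is a probability density. Summing over all $N+1$ block positions gives $\int\bar P=N+1$.

The ratio $E_j/P_j$ is the conditional mean of $X_{(k)}-\xi_F$ given the block. Jensen's inequality therefore gives
$$\int|E_j|\le\sqrt\gamma.\tag{8}$$

For fixed $F$ and $a=a_j$, the variable $p$ has law $\mathrm{Beta}(a+1,N-a+1)$. The likelihood ratio of the next block is $\frac a{N-a+1}\frac{1-p}p$. Its second moment is
$$\frac{a(N-a+2)}{(a-1)(N-a+1)}=1+O(1/B).$$
Averaging over $F$ yields
$$\|P_{j+1}-P_j\|_1\le CB^{-1/2}.\tag{9}$$

**Step 2: A constraint on posterior means.** Let $\nu$ be a smooth probability density compactly supported in $(1/2,1)$. Put $\psi(t)=2\int\cos(at)\nu(a)\,da$. This is a Schwartz function with $\psi\ge1$ on $[-1,1]$. We claim that, for small $c_0$,
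$$\Big|\sum_{|j|\le w}\psi(j/m)\,b_p(a_j)b_{p'}(a_j)\Big|\le B^{-10}\qquad\text{for all }p,p'\in[0,1].\tag{10}$$

If $p$ or $p'$ lies outside $[\alpha/2,(1+\alpha)/2]$, this follows from Hoeffding's inequality, since $a_j/N\to\alpha$ uniformly.

Otherwise, extend the sum to all integers at negligible cost. Both binomial characteristic functions are bounded by $\exp(-cB\operatorname{dist}(v,2\pi\mathbb Z)^2)$. The Fourier transform of $b_pb_{p'}$ is their circular convolution. For $1/(2m)\le|v|\le1/m$, it is therefore at most $\exp(-cB/(16m^2))$. These are the only frequencies present in $\psi(j/m)$, so a small $c_0$ proves (10).

Since $|\xi_F-\xi_{F'}|\le1$, averaging (10) over two independent draws from $\Pi$ gives
$$\Big|\sum_j\psi(j/m)\big[M_j(x')P_j(x)-M_j(x)P_j(x')\big]\Big|\le B^{-10}\bar P(x)\bar P(x')$$
for all $x,x'$. Substituting $M_j=x_jP_j-E_j$, we obtain
$$\begin{aligned}\sum_j\psi(j/m)(x_j'-x_j)P_j(x)P_j(x')\le{}&\sum_j|\psi(j/m)|\big[|E_j(x')|P_j(x)+|E_j(x)|P_j(x')\big]\\&+B^{-10}\bar P(x)\bar P(x').\end{aligned}\tag{11}$$

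**Step 3: Typical blocks.** Fix a large constant $C_1$. Call $x$ *good* if $P_0(x)>0$ and the following hold at $x$:

1. $P_j\ge P_0/2$ for $|j|\le m$.
2. $P_j\le C_1(1+j^2/m^2)P_0$ for $|j|\le w$.
3. $\sum_{|j|\le w}|\psi(j/m)|(1+j^2/m^2)|E_j|\le C_1m\sqrt\gamma\,P_0$.
4. $\bar P\le C_1BP_0$.

For any function $Z\ge0$, the event $Z>tP_0$ has $P_0$-probability at most $t^{-1}\int Z$.

By (9), $\int\max_{|j|\le m}|P_j-P_0|=o(1)$, which handles condition 1. On any run of $m$ consecutive indices, (9) also gives $\int\max P_j\le2$. Summing over runs gives $\int\max_jP_j/(1+j^2/m^2)\le C$, which handles condition 2. Conditions 3 and 4 follow in the same way from (8) and $\int\bar P\le B$.

A block drawn from $P_0$ is thus good with probability at least $1-C/C_1-o(1)$.

**Step 4: Two good blocks that differ by a bump.** Draw $F\sim\Pi$, and let $x_i=Q(U_{(k+i)})$. Rescale the interval $[U_{(k-m)},U_{(k+m)}]$ to $[0,1]$. Its $2m-1$ interior points are uniform order statistics, independent of the remaining ones.

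Apply to these points the piecewise linear map that fixes $0$ and $1$ and sends $1/2$ to $1/2+m^{-1/2}$. Undo the rescaling and apply $Q$ to obtain $x'$.

The transformed uniforms have a likelihood ratio with second moment $(1-4/m)^{-(2m-1)}=O(1)$. By Cauchy–Schwarz, $x'$ is bad with probability at most $C\sqrt{1/C_1+o(1)}$.

With probability tending to one, the interval has length at least $m/B$, and the rescaled displacements sum to at least $\sqrt m/2$. Assumption 1 gives $Q(u')-Q(u)\ge(u'-u)/\Lambda$ for $u'\ge u$. For large $C_1$ and $B$, there are consequently good blocks $x,x'$ such that
$$x_j'\ge x_j\ \text{ for all }j,\qquad x_j'=x_j\ \text{ for }|j|\ge m,\qquad \sum_j(x_j'-x_j)\ge\frac{m^{3/2}}{2\Lambda B}.$$
Insert them into (11) and divide by $P_0(x)P_0(x')$:
$$\frac{m^{3/2}}{8\Lambda B}\le2C_1^2m\sqrt\gamma+C_1^2B^{-8}.$$
Hence $\gamma\ge cm/B^2$. ∎

### B.5 Proof of Theorem 4.2

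The converse is (7), so it remains to analyze $T^{\rm FT}$. Poisson summation gives
$$\sum_{j\in\mathbb Z}w_je^{ijv}=\chi(mv)\qquad(|v|\le\pi).\tag{12}$$
The weights are symmetric, sum to one, and satisfy $\sum|w_j||j|^p\le C_pm^p$. Truncation at $J$ has a negligible effect on all sums below.

Write $Q(u)=\xi_F+q_0(u-\alpha)+\tilde Q(u)$. Extend $\tilde Q$ to $\mathbb R$ with constant derivative on each side of $[0,1]$. Then $\tilde Q'$ is $s$-Hölder and $|\tilde Q(u)|\le C|u-\alpha|^{1+s}$. We have
$$T^{\rm FT}-X_{(k)}=q_0W+\tilde D,\qquad W=\sum_jw_jV_j,\qquad \tilde D=\sum_jw_j\big[\tilde Q(U+d_j+V_j)-\tilde Q(U)\big].$$
By (F1), $\|W\|_2=O(B^{-3/4})$, while $\|\tilde D\|_2$ and $\|\tilde Q(U)\|_2$ are $O(B^{-(1+s)/2})$. Since $s>1/2$, for some $c>0$,
$$G_F(T^{\rm FT})=q_0^2\big(-2\mathbb E[(U-\alpha)W]-\mathbb EW^2\big)-2q_0\mathbb E[(U-\alpha)\tilde D]+O(B^{-3/2-c}).\tag{13}$$

**Step 1: The main term.** By (F2), up to a negligible error,
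$$-2\mathbb E[(U-\alpha)W]-\mathbb EW^2=\frac1{2(B+2)}\sum_{i,j}w_iw_j|d_i-d_j|.$$
Pass from Riemann sums to integrals and use $|x|=\pi^{-1}\int(1-\cos ax)a^{-2}da$. The expression becomes
$$(1+o(1))\frac h{2\pi B}\int\frac{1-\chi(a)^2}{a^2}\,da\ \ge\ (1-o(1))\frac h{\pi B}.\tag{14}$$

**Step 2: The cross term.** Taylor's formula gives
$$\tilde Q(U+d_j+V_j)=\tilde Q(U+d_j)+\tilde Q'(U+d_j)V_j+O(|V_j|^{1+s}).$$
Use (F3) on the linear term and (F1) on the remainder:
$$\mathbb E[(U-\alpha)\tilde D]=\mathbb E[(U-\alpha)b(U)]+O\big(B^{-3/2-s/2}+B^{-5/4-3s/4}\big),$$
where $b(u)=\sum_{j\in\mathbb Z}w_j\tilde Q(u+d_j)-\tilde Q(u)$. Symmetry of the weights gives $\|b\|_\infty\le Ch^{1+s}$.

Put $\tau=\sigma/\sqrt B$. By (F1) and (F4), replacing $U$ with $\alpha+\tau Z$, where $Z\sim N(0,1)$, costs $\tilde O(B^{-3/2-s/2})$. With $v(z)=z\phi(z)$, the resulting expectation is
$$\tau\int\tilde Q(\alpha+\tau z)\,e(z)\,dz,\qquad e(z)=\sum_jw_jv(z-d_j/\tau)-v(z).$$
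By (12), $\hat e$ vanishes on $[-\Omega,\Omega]$, and $|\hat e(a)|\le|a|e^{-a^2/2}$. Hence $\|e\|_\infty\le B^{-\kappa/2}$.

Since $h\le\tau$, we also have $|e(z)|\le C_p(1+|z|)^{-p}$ for every $p$. Interpolating between these bounds gives $\int|z|^{1+s}|e|\le B^{-\kappa/2+o(1)}$. The expectation is therefore at most $B^{-1-(s+\kappa)/2+o(1)}$ in absolute value.

As $s+\kappa>1$, the cross term in (13) is $O(B^{-3/2-c})$. Equations (2) and (14) give the stated saving. Letting $\varepsilon\downarrow0$ and $\kappa\downarrow1-s$ matches (7) when $s\ge3/4$. ∎

### B.6 Proof of Theorem 4.3

**Converse.** For $s=1$ and $L>L_*$, apply the converse argument of B.4 with Proposition 2(b).

For the other cases, put $h=B^{-1/(2s+1)}$. Let $\vartheta$ be a smooth step from $0$ to $1$, constant outside $[-1,1]$, with $\vartheta(z)+\vartheta(-z)=1$. On $[0,1]$, set
$$f_\mu=1+\mu\psi,\qquad \psi(x)=\vartheta((x-\alpha)/h)-(1-\alpha),\qquad |\mu|\le ch^s.$$
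For small $c$, these densities belong to $\mathcal H_s(L)$. Since $s\ge1$, their quantile $\xi(\mu)$ is $\alpha+O(h)$. Its derivative and the Fisher information are
$$\xi'(\mu)=-\frac{\int_0^{\xi(\mu)}\psi}{f_\mu(\xi(\mu))}=\sigma^2+O(h),\qquad I(\mu)=\int\frac{\psi^2}{f_\mu}=\sigma^2+O(h).$$

Give $\mu$ a cosine-squared prior, which vanishes at the endpoints and has Fisher information $I_0=O(h^{-2s})$. The van Trees inequality [16] gives
$$\mathbb E(T-\xi(\mu))^2\ge\frac{(\mathbb E\xi'(\mu))^2}{B\,\mathbb EI(\mu)+I_0}\ge\frac{\sigma^2}B(1-Ch).$$
On this family, $R_F(X_{(k)})=(1+O(h))\sigma^2/B$. Thus $S_B\le CBh$.

**Achievability.** Put $r=\lceil s\rceil$ and $c_i=(-1)^{i+1}\binom{2r}{r+i}$. For an integer $m\ge1$, let $h=m/(B+1)$ and
$$D=\sum_{|i|\le r}c_iX_{(k+im)}.$$
It suffices to prove, uniformly in $F$,
$$\mathbb ED^2\le Ch/B,\qquad \mathbb E[(X_{(k)}-\xi_F)D]\le-ch/B.\tag{15}$$
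Then $X_{(k)}+\lambda D$ saves at least $c'Bh$ tasks for a small constant $\lambda>0$.

The coefficients annihilate polynomials of degree below $2r$, and
$$\sum_ic_i|i|=\frac1\pi\int\frac{(2-2\cos a)^r}{a^2}\,da>0.$$
Let $u_i=u_0+ih$. Since $q$ is Lipschitz,
$$X_{(k+im)}=Q(u_i)+q(u_i)(U_{(k+im)}-u_i)+O_{L^2}(1/B).$$
Hence $\mathbb ED=O(h^{s+1}+1/B)$ and $\operatorname{Var}D=O(h/B)$. The first bound in (15) follows whenever $h=O(B^{-1/(2s+1)})$.

Take $h\asymp B^{-1/(2s+1)}$. By (F2),
$$\mathbb E[(X_{(k)}-\xi_F)D]=\frac{q(u_0)}B\Big[\sigma^2\sum_ic_iq(u_i)-\frac h2q(u_0)\sum_ic_i|i|+o(h)\Big].$$
The linearization error is $O(B^{-3/2})$ and is absorbed in the last term.

If $s>1$, the first sum is $O(h^s)=o(h)$, and (15) follows. If $s=1$, then $|(\log q)'|=|(1/f)'\circ Q|\le L$ almost everywhere. The bracket is at most
$$hq(u_0)(2L\sigma^2-1)+o(h),$$
which proves (15) for $L<L_*$.

Finally, let $s=1$ with arbitrary $L$, and take $h\sim c_1B^{-1/2}$. Then
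$$D=q(U)(V_m+V_{-m})+O\big((h+|V_m|+|V_{-m}|)^2\big).$$
By (F3),
$$\mathbb E[(X_{(k)}-\xi_F)D]=-\frac hB\big(q_0^2+O(c_1)+o(1)\big).$$
A small $c_1$ proves (15), and therefore $S_B\ge c\sqrt B$. ∎

### B.7 Proof of Theorem 5.1

Write $X=X_{(k)}$ and $T=T_h^{\rm KDE}$. Let $F_B$ be the empirical distribution function, and let $F_h(x)=\mathbb EF(x+hZ)$ with $Z\sim N(0,1)$. Take $F\in\mathcal H_0(L)$.

Bernstein's inequality and a union bound on a grid show that, with probability at least $1-B^{-10}$,
$$|(F_B-F)(x)-(F_B-F)(y)|\le C\Big(\sqrt{\tfrac{|x-y|\log B}B}+\tfrac{\log B}B\Big)\quad\text{for all }x,y.$$
The defining equation of $T$ reads $\mathbb E_ZF_B(T+hZ)=F_B(X)+O(1/B)$. Since $|F_h-F|\le\Lambda h$ and $f\ge1/\Lambda$, it first gives $|T-X|\le C(h+\log B/B)$, and then
$$T=F_h^{-1}(F(X))+O(e_B),\qquad e_B=\sqrt{\tfrac{h\log B}B}+\tfrac{\log B}B.\tag{16}$$
The exceptional event contributes $O(B^{-10})$ to the moments below, because $T$ is bounded.

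**Small bandwidths.** Suppose $h\le B^{-3/5}$, and use the plain family of Proposition 2(b). Its densities are Lipschitz, so $|F_h-F|=O(h^2)$ near the quantile. By (16), $\|T-X\|_2\le CB^{-4/5}\log B$. Equation (1) bounds the average gain by $CB^{-4/5-3/4}\log B$. The prior mass of $|\mu|>\eta$ is negligible, so the claim follows.

**Large bandwidths.** Suppose $h>B^{-3/5}$. Then $e_B=o(h)$ and $B^{-1/2}e_B=o(h^2)$. It suffices to prove negativity along any subsequence on which $h\sqrt B\to\tau\in[0,\infty]$.

For a small fixed $\eta>0$, take
$$F(x)=[1+\eta(1-x_0)]x-\eta(x-x_0)_+\qquad(0\le x\le1).$$
By continuity, choose $x_0$ so that $x_0=\xi_F+B^{-1/2}$.

Let $\beta(z)=\phi(z)-|z|\Phi(-|z|)$. This function is positive, even, and strictly decreasing in $|z|$. Near the quantile,
$$F_h(x)=F(x)-\eta h\,\beta((x-x_0)/h)+O(h^3).$$
With $\zeta=(X-x_0)/h$, equation (16) becomes
$$T-X=\eta h\big[\beta(\zeta)+O(\eta e^{-|\zeta|})\big]+O(e_B+h^3).$$
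Recall that $-G_F(T)=2\mathbb E[(X-\xi_F)(T-X)]+\mathbb E(T-X)^2$.

If $\tau=\infty$, then $\zeta\to0$ in probability. The second term is at least $c\eta^2h^2$, and the first is $o(h^2)$. The gain is therefore negative.

If $\tau<\infty$, let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. A change of variables and (F4) give
$$\mathbb E[(X-\xi_F)(T-X)]=\eta h^2\Big[\int(1+\tau z)\phi_\sigma(1+\tau z)\beta(z)\,dz+O(\eta)+o(1)\Big].$$
The integral is positive when $\tau=0$. For $\tau>0$, it equals
$$\frac1\tau\int_0^\infty y\phi_\sigma(y)\Big[\beta\Big(\frac{y-1}\tau\Big)-\beta\Big(\frac{y+1}\tau\Big)\Big]dy>0.$$
Choosing $\eta$ small, depending on $\tau$, makes $G_F(T)<0$ for all large $B$ in the subsequence. ∎
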